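\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\sols}{\mathcal{X}^{*}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}\;}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Hidden folds in monotone games]{Hidden folds make plain gradient descent converge\\ in unconstrained monotone games}
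\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simultaneous gradient descent diverges in bilinear games, and a nonlinear map between the players' parameters and their strategies is usually seen as a further obstacle. We show that such a map can itself produce convergence, and even acceleration. We construct a game-independent layer of triangle waves and run unmodified gradient descent through it, in any unconstrained monotone game that has an equilibrium. With infinitely many waves, Robbins--Monro step sizes and continuous gradients of linear growth, the last iterate of stochastic gradient descent converges almost surely to a Nash equilibrium. For Lipschitz gradients, a fixed number of players and a horizon $T$, a layer with $O(\log T)$ parameters per strategy coordinate suffices. The gradient norm at the last iterate is then $T^{-1+o(1)}$ with exact gradients and a constant step size, and $T^{-1/2+o(1)}$ with bounded noise and step decay. Both exponents are optimal for first-order methods. The mechanism is hysteresis at the kinks of the layer, and no fixed smooth, well-conditioned map attains the constant-step guarantee.
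\end{abstract}

\maketitle

\section{Introduction}

In adversarial training and multi-agent reinforcement learning, agents seldom choose strategies directly. Each one adjusts the parameters of a model, and the model's output is what enters the game. Often the game among the outputs is monotone, although the game among the parameters is not even convex. Such games are said to have a \emph{hidden} monotone structure.

The default training method, simultaneous gradient descent, is poorly suited even to the underlying game. In $\min_{x_1}\max_{x_2}x_1x_2$, a step of size $\gamma$ multiplies the squared distance to equilibrium by $1+\gamma^2$. The known remedies change the algorithm, by extrapolating, anchoring or averaging. They treat the map from parameters to strategies as given. But this map is also chosen by a designer, which leads to the following question.
\begin{center}
\itshape
Can the representation map alone make plain gradient descent converge\\ in every monotone game, and if so, how fast?
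\end{center}

Earlier work points to a negative answer. Vlatakis-Gkaragkounis et al.\ \cite{VFP19} proved that gradient flow is periodic in two-action hidden bilinear games with smooth maps, from all initializations that are safe in their sense. Their later convergence result \cite{VFP21} needs strict convexity. A large class of smooth parametrizations turns gradient flow into mirror descent \cite{AW20,LWLA22,BKPPV26}, which is recurrent in zero-sum games with an interior equilibrium \cite{MPP18}. Accordingly, algorithms for hidden games aim to cancel the effect of the map \cite{MSGP22,SVMP23,DOr25}.

Our starting point is the preconditioned hidden gradient descent (PHGD) of Sakos et al.\ \cite{SVMP23}, which performs this cancellation for smooth, well-conditioned maps. It inherits the limitations of gradient descent along with its rates. In merely monotone games, the guarantee of \cite{SVMP23} concerns an average of past strategies, and implementing that average requires inverting the map.

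\para{Our results \& techniques}
We answer the question affirmatively for unconstrained monotone games that have an equilibrium. Our \emph{folded layer} adds to a linear map a sum of triangle waves at dyadic scales, each with its own parameter. Its Jacobian has orthonormal rows, so PHGD and plain gradient descent coincide on it. All players move simultaneously with a common positive step size, from an arbitrary initialization. We prove the following.
\begin{enumerate}
\item With infinitely many scales, continuous gradients of linear growth and Robbins--Monro steps, stochastic gradient descent converges almost surely to a Nash equilibrium (Theorem~\ref{thm:as}).
\item With $L$-Lipschitz gradients, $O(\log T)$ scales and a suitable constant step, the gradient norm after $T$ exact steps is at most $T^{o(1)}LD/T$ (Theorem~\ref{thm:det}). Here $D$ bounds the initial distance to equilibrium. Under an error bound, convergence is geometric down to the resolution of the layer, with nearly linear dependence on the condition number (Corollary~\ref{cor:lin}).
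\item With noise bounded by $\sigma$ and step decay, the corresponding mean-square bound is $T^{o(1)}(LD/T+\sigma/\sqrt T)$ (Theorem~\ref{thm:stoch}).
\end{enumerate}
The $T^{o(1)}$ factors are explicit. They are stated here for a fixed number of players, and the dimension enters only through the number of scales.

Each triangle wave behaves like a bead that slides between two stops, and it absorbs energy when the gradient reverses. With stops at all scales, the absorbed energy controls the $2$-variation of the cumulative gradient. To obtain acceleration, we compare the trajectory with its own time shifts. This shows that reversals are small at every time scale. The path is therefore short, and so its speed, which is the gradient, must be small.

\para{Related work}
The last iterates of constant-step extragradient and optimistic gradient are no faster than $1/\sqrt T$ in the worst case \cite{GPDO20,GPD20}. Anchoring attains the optimal order $1/T$ \cite{Dia20,YR21,CZ23}. Recursive anchoring attains the optimal stochastic order up to logarithms \cite{CL24}, following \cite{AZ18}, and our stagewise analysis is modeled on that idea. We do not improve on these purpose-built algorithms. The new point is that gradient descent nearly matches them with no change to its update rule. Shugart and Altschuler \cite{SA25} obtain convergence by a different route, with time-varying, asymmetric and sometimes negative steps.

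Overparametrization is known to speed up some minimization problems \cite{ACH18}, and specially wired networks can emulate learning algorithms \cite{AS20}. We know of no earlier game-independent parametrization under which gradient descent solves all bilinear games. Our beads are discrete versions of the stop operators of elastoplasticity. Their sum is a Prandtl--Ishlinskii operator, whose dissipation and monotonicity inequalities are classical \cite{BS96}. Dry friction has also been added explicitly to inertial minimization methods \cite{AA20}.

\section{Problem setup and preliminaries}

We use the hidden games of \cite{SVMP23}, but allow the representation maps to have kinks. Player $i\in\{1,\dots,N\}$ has a \emph{control variable} $\theta_i$, which lies in a Euclidean space or, for Theorem~\ref{thm:as}, in a Hilbert space. A surjective \emph{representation map} $\chi_i$ turns it into a \emph{latent variable} $x_i=\chi_i(\theta_i)\in\R^{d_i}$. The player's loss is $\ell_i(\theta)=f_i(x_1,\dots,x_N)$. We write $d=\sum_i d_i$ and $g=(\nabla_{x_i}f_i)_{i\le N}$. The next assumption is in force throughout.

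\begin{assumption}\label{asm:mon}
The field $g\colon\R^d\to\R^d$ is continuous and monotone, i.e., $\ip{g(x)-g(x')}{x-x'}\ge0$ for all $x,x'$. The set $\sols=g^{-1}(0)$ is nonempty.
\end{assumption}

Each $f_i$ is then convex in $x_i$, so $\theta$ is a Nash equilibrium exactly when $\chi(\theta)\in\sols$. With $\mathbf J_i$ the Jacobian of $\chi_i$, stochastic gradient descent on the losses $\ell_i$ reads
\begin{equation}\label{eq:GD}\tag{GD}
\theta_{i,t+1}=\theta_{i,t}-\gamma_t\,\mathbf J_i(\theta_{i,t})^{\top}\bigl(g_i(x_t)+\xi_{i,t}\bigr),\qquad t=0,1,\dots
\end{equation}
Here $x_t=\chi(\theta_t)$ and $\gamma_t>0$. The noise enters through the latent losses and satisfies $\ex[\xi_t\mid\mathcal F_t]=0$, where $\mathcal F_t$ is the history before step $t$. PHGD multiplies the step in \eqref{eq:GD} by the pseudo-inverse $(\mathbf J_i^\top\mathbf J_i)^{+}$.

\para{Notation}
The norm $\norm{\cdot}$ is Euclidean. Unless stated otherwise, $C$ and $c$ are positive absolute constants, and $A\lesssim A'$ means $A\le CA'$.

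\section{Hidden folds and gradient descent}\label{sec:layer}

\subsection{Smooth representations}
We first record why the map cannot be a fixed smooth one.

\begin{proposition}\label{prop:smooth}
Let $f_1=-f_2=x_1x_2$. Let $\chi_1,\chi_2$ be scalar maps with $\beta$-Lipschitz gradients and $0<\sigma_{\min}\le\norm{\nabla\chi_i}\le\sigma_{\max}$. There is $c>0$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, such that both \eqref{eq:GD} and PHGD, run with exact gradients and a constant step $\gamma\le c$, satisfy
\[
\inf\nolimits_{t}\norm{x_t}\ge c\min\{\norm{x_0},\gamma/\beta\}.
\]
\end{proposition}

High accuracy thus requires high curvature, and we take this requirement to its limit.

\subsection{The folded layer}
The \emph{fold} of radius $r$ is the $4r$-periodic function $F_r$ with $F_r(u)=u$ on $[-r,r]$ and $F_r(u)=2r-u$ on $[r,3r]$. At a kink we use the right derivative, so $F_r'=\pm1$ everywhere.

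We also use Kashin's theorem \cite{Kas77}. It provides an absolute constant $c_0>0$ and, for every $d_i$, a matrix $W_i\in\R^{d_i\times2d_i}$ such that
\begin{equation}\label{eq:kashin}
W_iW_i^\top=I,\qquad \norm{W_i^\top u}_1\ge c_0\sqrt{2d_i}\,\norm u\quad\text{for all }u\in\R^{d_i}.
\end{equation}

\begin{definition}
Fix weights $\lambda_k\ge0$, $k\in\mathbb Z$, with $\sum_k\lambda_k=1/2$. A \emph{channel} has parameters $w\in\R$ and $v\in\ell^2$, and output
\[
\psi(w,v)=\frac{w}{\sqrt2}+\sum_k\lambda_k\,F_{2^k}\!\Bigl(\frac{v_k}{\sqrt{\lambda_k}}\Bigr),
\]
where indices with $\lambda_k=0$ are omitted. In a \emph{folded layer}, player $i$ controls $2d_i$ channels, with outputs $z_i\in\R^{2d_i}$, and plays $\chi_i(\theta_i)=W_iz_i$.

The layer is \emph{infinite} if every $\lambda_k$ is positive. The \emph{$K$-layer} has $\lambda_k=1/(4K+2)$ for $|k|\le K$ and $\lambda_k=0$ otherwise.
\end{definition}

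The $K$-layer is piecewise linear and has $4(K+1)d$ parameters in total.

\subsection{Gradient descent through the layer}
Let $W=\bigoplus_iW_i$ and $G(z)=W^\top g(Wz)$. The field $G$ is monotone, and it is $L$-Lipschitz if $g$ is. For $x=Wz$ we have $\norm{G(z)}=\norm{g(x)}$ and $\dist(z,G^{-1}(0))=\dist(x,\sols)$.

In each channel put $y=\sqrt2\,w$ and $s_k=F_{2^k}(v_k/\sqrt{\lambda_k})$, and collect these numbers into vectors of $\R^{2d}$. A \emph{state} is any tuple $S=(y,(s_k))$ with $\norm{s_k}_\infty\le2^k$ and $\sum_k\lambda_k\norm{s_k}^2<\infty$. Its output is $z=y/2+\sum_k\lambda_ks_k$.

\begin{lemma}\label{lem:dyn}
A folded layer satisfies $\mathbf J_i\mathbf J_i^\top=I$, and PHGD coincides with \eqref{eq:GD}. Setting $a_t=-\gamma_t(G(z_t)+W^\top\xi_t)$, the state evolves coordinatewise as
\begin{equation}\label{eq:dyn}
y_{t+1}=y_t+a_t,\qquad s_{k,t+1}=F_{2^k}(s_{k,t}+a_t).
\end{equation}
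\end{lemma}

Every $s_k$ follows the cumulative gradient $y$ until it is reflected at $\pm2^k$. We call $q_{k,t}=s_{k,t}+a_t-s_{k,t+1}$ the \emph{slip} of fold $k$. In a step without slip, $x_t$ moves exactly as under ordinary gradient descent.

The following heuristic, which the proofs do not use, explains the acceleration. An oscillation of amplitude $A$ loses energy of order $A^2/K$ per cycle to the folds of radius comparable to $A$, whatever its frequency $\omega$. It therefore decays at rate $\omega/K$, whereas extrapolation gives a rate of order $\omega^2/L$. Its contribution to the gradient at time $t$ is proportional to $\omega e^{-\omega t/K}\le K/t$.

\section{Convergence analysis and results}\label{sec:results}

\subsection{Merit functions}
We measure accuracy by $\norm{g(x)}$. By convexity, a player who moves their latent variable by a distance $\rho$ gains at most $\rho\norm{g(x)}$. The proofs also use the merit functions
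\[
\Psi_h(z)=\min\nolimits_p\bigl\{\norm{z-p}+h\norm{G(p)}\bigr\},\qquad h>0.
\]
These interpolate between distance and gradient norm: if $g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:merit}
\Psi_h(z)\le\dist(x,\sols)\ \text{ for all }h,\qquad \norm{g(x)}\le\Psi_h(z)/h\ \text{ for }h\le1/L.
\end{equation}

\subsection{Convergence results}
We go from qualitative to quantitative statements. The first needs no Lipschitz constant and no tuning.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Run \eqref{eq:GD} through an infinite folded layer, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Suppose that $\ex[\norm{g(x_t)+\xi_t}^2\mid\mathcal F_t]\le A(1+\norm{x_t}^2)$ for some constant $A$. Then, from every initialization, $x_t$ converges almost surely to a point of $\sols$.
\end{theorem}

For rates we use the $K$-layer, with $K$ logarithmic in the data of the problem and in the horizon $T$.

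\begin{assumption}\label{asm:range}
The field $g$ is $L$-Lipschitz, $\dist(x_0,\sols)\le D$, and $\norm{\xi_t}\le\sigma$ surely. The players use the $K$-layer, where $K$ exceeds an absolute constant and
\[
\max\{d,\,T,\,D,\,1/D,\,\sigma/L\}\le2^{K/5}.
\]
\end{assumption}

\begin{theorem}[Acceleration with a constant step]\label{thm:det}
Suppose that Assumption~\ref{asm:range} holds with $\sigma=0$. Run \eqref{eq:GD} with a constant step $\gamma\le(NK)^{-C}/L$. Then, for all $1\le t\le T$,
\[
\dist(x_t,\sols)\le CD\qquad\text{and}\qquad\norm{g(x_t)}\le(NK)^{C\log\log(16t)}\,\frac{D}{\gamma t}.
\]
\end{theorem}

For fixed $N$, $K=O(\log T)$ and the largest admissible step, this gives $\norm{g(x_T)}\le e^{O((\log\log T)^2)}LD/T$. The order $LD/T$ is a lower bound for deterministic first-order methods in dimension of order $T$ \cite{YR21}.

The update rule does not depend on time, and the theorem holds from every initialization. It can therefore be applied repeatedly along a single run.

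\begin{corollary}[Geometric convergence]\label{cor:lin}
In the setting of Theorem~\ref{thm:det}, suppose that $\norm{g(x)}\ge\mu\dist(x,\sols)$ for all $x$, where $0<\mu\le L$. Let $\kappa=1/(\gamma\mu)$ and $t_*=\lceil\kappa(NK)^{C'\log\log(\kappa NK)}\rceil$, with $C'$ an absolute constant. If $t_*\le2^{K/5}$, then for every $t\ge0$,
\[
\dist(x_t,\sols)\le C\max\bigl\{2^{-\lfloor t/t_*\rfloor}D,\ 2^{-K/5}\bigr\}.
\]
\end{corollary}

The hypothesis holds for some $\mu$ in all strongly monotone games and in all bilinear games with an equilibrium. The step size does not depend on $\mu$. Without the layer, constant-step gradient descent needs order $(L/\mu)^2$ steps per halving in the worst strongly monotone games, and it diverges in bilinear ones.

For the stochastic result, let $P=C_0\sqrt N K^2$, where $C_0$ is a large absolute constant.

\begin{theorem}[Stochastic gradients]\label{thm:stoch}
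Let $n\ge P^{16}$ be a power of two, and let $B$ be the least power of two that is at least $\exp\sqrt{\log n\,\log P}$. Put $J=\lceil\log n/\log B\rceil$ and $T=Jn$. Under Assumption~\ref{asm:range}, \eqref{eq:GD} with steps $\gamma_t=B^{-3-\lfloor t/n\rfloor}/L$ satisfies
\[
\bigl(\ex\norm{g(x_T)}^2\bigr)^{1/2}\le3B^6\Bigl(\frac{LD}{T}+\frac{\sigma}{\sqrt T}\Bigr).
\]
\end{theorem}

Here $B=T^{o(1)}$ whenever $NK=T^{o(1)}$. The term $\sigma/\sqrt T$ is unavoidable, because mean estimation is a special case.

The proofs rest on two lemmas. Define the \emph{energy} between two states, and the \emph{friction} at step $t$ relative to a state $S'$, by
\begin{align*}
E(S,S')&=\tfrac12\norm{y-y'}^2+\sum\nolimits_k\lambda_k\norm{s_k-s_k'}^2,\\
\Phi_t(S')&=\sum\nolimits_k\lambda_k\bigl(2^k\norm{q_{k,t}}_1-\ip{q_{k,t}}{s'_k}\bigr)\ \ge0 .
\end{align*}
We abbreviate $E(t,t')=E(S_t,S_{t'})$ and $\Phi(t,t')=\Phi_t(S_{t'})$.

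\begin{lemma}[Template inequalities]\label{lem:template}
For every folded layer, every state $S'$ with output $z'$, and all $t,t'$,
\begin{align}
E(S_{t+1},S')&\le E(S_t,S')+2\ip{a_t}{z_t-z'}-2\Phi_t(S')+5\norm{a_t}^2,\label{eq:static}\\
E(t+1,t'+1)&\le E(t,t')+2\ip{a_t-a_{t'}}{z_t-z_{t'}}\notag\\
&\qquad-2\Phi(t,t')-2\Phi(t',t)+6\norm{a_t}^2+6\norm{a_{t'}}^2.\label{eq:lag}
\end{align}
Moreover, $\Phi(t,t)\le\norm{a_t}^2$.
\end{lemma}

The second lemma bounds the friction from below. For a time interval $I=[t_1,t_2]$ of length $|I|=t_2-t_1\ge1$, define four vectors, coordinate by coordinate, from the path $(y_t)_{t_1\le t\le t_2}$:
\begin{itemize}
\item $\inc(I)=y_{t_2}-y_{t_1}$;
\item $\osc(I)$ is its maximum minus its minimum;
\item $\rev(I)$ is the smaller of its largest rise and its largest fall, each taken between any two times of $I$;
\item $\var(I)$ is its $2$-variation, so $\var(I)^2$ is the largest sum of squared increments over a partition of $I$.
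\end{itemize}
Sums over $t\in I$ range over $t_1\le t<t_2$. Let $\zeta=\sqrt{2d}\,2^{-K}$ denote the resolution of the $K$-layer.

\begin{lemma}[Friction detects reversals]\label{lem:friction}
For the $K$-layer, suppose that $\norm{\osc(I)}_\infty\le2^K$. Then, for every state $S'$,
\begin{align}
\norm{\rev(I)}^2&\lesssim K\sum\nolimits_{t\in I}\Phi_t(S')+\zeta^2,\label{eq:rev}\\
\norm{\var(I)}^2&\lesssim K\sum\nolimits_{t\in I}\Phi_t(S')+\norm{\inc(I)}^2+|I|\,\zeta^2.\label{eq:var}
\end{align}
\end{lemma}

\begin{remark}
The matrices $W_i$ serve only to avoid a polynomial dependence on the dimension. With $d_i$ channels and $W_i=I$, the same proofs give all our results with $N$ replaced by $d$. The map is then separable, as in the recurrence theorems of \cite{VFP19}.
\end{remark}

\section{Conclusion}

A representation map can do the work usually assigned to the learning algorithm. In unconstrained monotone games, a folded layer turns a divergent method into a nearly optimal one, although its Jacobian satisfies $\mathbf J\mathbf J^\top=I$ just as the identity map's does. In particular, this Gram matrix does not determine the long-run behavior of a model with kinks.

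Our layer is built for the purpose, and we make no claim about standard ReLU networks. We have not optimized the constants, and the step sizes we certify are conservative. We leave open the case of constrained latent spaces, the removal of the $T^{o(1)}$ factors, and exact convergence with finitely many parameters.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Omitted proofs from Section \ref{sec:layer}}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
In this proof, constants may depend on $\sigma_{\min}$ and $\sigma_{\max}$. Let $A_i=\norm{\nabla\chi_i}^2$ for \eqref{eq:GD} and $A_i=1$ for PHGD. The quantity $H=x_1^2/A_1+x_2^2/A_2$ is comparable to $\norm x^2$. One step moves $\theta$ by $O(\gamma\norm x)$. It therefore changes $1/A_i$ by $O(\beta\gamma\norm x)$, and it leads to
\[
x^+=(x_1-\gamma A_1x_2,\ x_2+\gamma A_2x_1)+O(\beta\gamma^2\norm x^2).
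\]
If $\norm x\le c_1\gamma/\beta$ with $c_1$ small, then
\[
H^+=H+\gamma^2(A_1x_2^2+A_2x_1^2)+O(\beta\gamma\norm x^3)\ge H.
\]
Otherwise $\norm{x^+}\ge\norm x/2\ge c_1\gamma/(2\beta)$, since $\chi$ is Lipschitz and $\gamma$ is small. In both cases $H^+\ge\min\{H,c_2\gamma^2/\beta^2\}$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
The partial derivatives of $\psi$ are $1/\sqrt2$ and $\pm\sqrt{\lambda_k}$, and their squares sum to $1$. Distinct channels have disjoint parameters, so $\mathbf J_i\mathbf J_i^\top=W_iW_i^\top=I$. Hence $(\mathbf J_i^\top\mathbf J_i)^+$ is the orthogonal projection onto the range of $\mathbf J_i^\top$, and it fixes the step of \eqref{eq:GD}.

In one channel, \eqref{eq:GD} adds $a/\sqrt2$ to $w$, and thus $a$ to $y$. With $r=2^k$, it adds $F_r'(u)a$ to $u=v_k/\sqrt{\lambda_k}$. If $(2l-1)r\le u<(2l+1)r$, then $F_r'(u)=(-1)^l$ and $u=2lr+(-1)^lF_r(u)$. Since $F_r(2lr+(-1)^lb)=F_r(b)$ for all $b$, we get $F_r(u+F_r'(u)a)=F_r(F_r(u)+a)$.
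\end{proof}

\section{Auxiliary results from Section \ref{sec:results}}

\subsection{Template inequalities and friction}

\begin{lemma}\label{lem:fold}
Fix one channel and one fold of radius $r$, and drop their indices. Let $q^+(I)$ and $q^-(I)$ be the sums of the positive and negative parts of $q_t$ over $t\in I=[t_1,t_2]$.
\begin{enumerate}
\item[(a)] $|a_t-q_t|\le|a_t|$ and $r|q_t|-q_ts_t\le2a_t^2$.
\item[(b)] $|s_{t_2}-s_{t_1}|\le2\osc(I)$.
\item[(c)] $|q^+(I)-q^-(I)-\inc(I)|\le2r$. Moreover, for $|s'|\le r$,
\[
\sum\nolimits_{t\in I}(r|q_t|-q_ts')\ge2r\min\{q^+(I),q^-(I)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F_r$ is $1$-Lipschitz and fixes $s_t$. Hence $|a_t-q_t|=|s_{t+1}-s_t|\le|a_t|$, and $|q_t|\le2|a_t|$. If $|a_t|>2r$, then $r|q_t|-q_ts_t\le2r|q_t|\le2a_t^2$. If $|a_t|\le2r$ and $q_t>0$, then $s_t+a_t>r$, so $q_t(r-s_t)\le2a_t^2$. The case $q_t<0$ is symmetric.

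(b) By symmetry it suffices to bound $s_{t_2}-s_{t_1}$ from above. If some step in $I$ has $|a_t|>2r$, then $s_{t_2}-s_{t_1}\le2r\le\osc(I)$. If no slip in $I$ is negative, then $s_{t_2}-s_{t_1}\le\inc(I)$. In the remaining case, let $l$ be the last step with $q_l<0$. It is a single reflection at $-r$, so $s_{l+1}\le-r+|a_l|\le s_{t_1}+\osc(I)$. Finally, $s_{t_2}-s_{l+1}\le y_{t_2}-y_{l+1}\le\osc(I)$.

(c) We have $\sum_{t\in I}q_t=\inc(I)-(s_{t_2}-s_{t_1})$. The displayed sum equals $(r-s')q^+(I)+(r+s')q^-(I)$.
\end{proof}

Jensen's inequality gives $\norm{z-z'}^2\le E(S,S')$. Together with (b), this shows that for all $t_1\le t,t'\le t_2$,
\begin{equation}\label{eq:compare}
\norm{z_t-z_{t'}}^2\le E(t,t')\le4\norm{\osc(I)}^2,\qquad\norm{y_t-y_{t'}}^2\le2E(t,t').
\end{equation}
We also have the coordinatewise bound
\begin{equation}\label{eq:osc}
\osc(I)\le|\inc(I)|+2\rev(I).
\end{equation}
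Indeed, if the largest fall equals $\rev(I)$, the path stays between $y_{t_1}-\rev(I)$ and $y_{t_2}+\rev(I)$. The other case is symmetric.

\begin{proof}[Proof of Lemma~\ref{lem:template}]
For one fold, write $\varphi_t(s')=r|q_t|-q_ts'$. Lemma~\ref{lem:fold}(a) gives
\[
q_t(s_t-s')=\varphi_t(s')-\varphi_t(s_t)\ge\varphi_t(s')-2a_t^2 .
\]
Since $s_{t+1}=s_t+a_t-q_t$ and $|a_t-q_t|\le|a_t|$, expanding the squares yields
\begin{align*}
(s_{t+1}-s')^2&\le(s_t-s')^2+2a_t(s_t-s')-2\varphi_t(s')+5a_t^2,\\
(s_{t+1}-s_{t'+1})^2&\le(s_t-s_{t'})^2+2(a_t-a_{t'})(s_t-s_{t'})\\
&\qquad-2\varphi_t(s_{t'})-2\varphi_{t'}(s_t)+6a_t^2+6a_{t'}^2 .
\end{align*}
Both inequalities hold for $y$ with $\varphi=0$. Add them with weights $1/2$ and $\lambda_k$, and sum over the channels. The bound on $\Phi(t,t)$ follows from $\varphi_t(s_t)\le2a_t^2$ and $\sum_k\lambda_k=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:friction}]
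Fix a channel. Put $o=\osc(I)$, $\epsilon=2^{-K}$ and $\mathcal D=\sum_k\sum_{t\in I}(2^k|q_{k,t}|-q_{k,t}s_k')$. For every $m\in[4\epsilon,o]$, the layer has a fold of radius $r\in(m/8,m/4]$. By Lemma~\ref{lem:fold}(c), a rise of $y$ by at least $m$ forces a positive slip of at least $m/2$ in this fold. A fall likewise forces a negative slip.

If $m=\rev(I)\ge4\epsilon$, both occur, so $\mathcal D\ge rm\ge m^2/8$. In all cases, therefore, $\rev(I)^2\le8\mathcal D+16\epsilon^2$. Summing over the channels proves \eqref{eq:rev}.

Next consider a fold with $r\le o/4$. By Lemma~\ref{lem:fold}(c), $q^+(I)+q^-(I)\le2\min\{q^+(I),q^-(I)\}+2o$. The radii of these folds sum to at most $o/2$, so
\[
\sum\nolimits_{k:\,2^k\le o/4}2^k\bigl(q_k^+(I)+q_k^-(I)\bigr)\le\mathcal D+o^2 .
\]
In any partition of $I$, an increment of size $m\ge4\epsilon$ contributes at least $rm/2\ge m^2/16$ to the left side. There are at most $|I|$ smaller increments. Thus $\var(I)^2\le16(\mathcal D+o^2+|I|\epsilon^2)$. Bounding $o$ by \eqref{eq:osc} and summing over the channels proves \eqref{eq:var}.
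\end{proof}

\subsection{Stability and change of scale}
In this subsection we use the $K$-layer, $g$ is $L$-Lipschitz and $\norm{\xi_t}\le\sigma$. We consider $n$ steps of constant size $\gamma$ from an arbitrary fixed state $S_0$. Split $a_t=\bar a_t+\eta_t$, where $\bar a_t=-\gamma G(z_t)$, and define
\begin{align*}
\Delta&=\Psi_{\gamma n}(z_0), & \nu^2&=n(\gamma^2\sigma^2+\zeta^2),\\
Q&=\sum\nolimits_{t<n}\norm{a_t}^2, & X^2&=\max\nolimits_{t\le n}E(t,0)+\sum\nolimits_{t<n}\Phi(t,0),\\
M_1&=\max_{t\le n}\Bigl\lVert\sum\nolimits_{l<t}\eta_l\Bigr\rVert, & M_2&=\max_{t\le n}\Bigl|\sum\nolimits_{l<t}\ip{\eta_l}{z_l-z_0}\Bigr|.
\end{align*}
Let $V=\norm{\var([0,n])}$. Non-overlapping intervals $I\subseteq[0,n]$ satisfy $\sum_I\norm{\osc(I)}^2\le V^2$. Since $\norm{z_l-z_0}\le X$, Doob's $L^2$ inequality gives
\begin{equation}\label{eq:doob}
\ex M_1^2\le4\nu^2,\qquad\ex M_2\le2\nu(\ex X^2)^{1/2}.
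\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
There is an absolute constant $c>0$ such that, if
\begin{equation}\label{eq:hyp}
\gamma LK\le c\qquad\text{and}\qquad\Delta+n\gamma\sigma+\sqrt n\,\zeta\le c\,2^K,
\end{equation}
then $\norm{\osc([0,n])}_\infty\le2^K$ surely, and
\begin{gather}
V^2\lesssim KX^2+\nu^2,\qquad Q\lesssim\gamma LK(X^2+\Delta^2)+\Delta^2/n+\nu^2,\label{eq:VQ}\\
X\lesssim\Delta+n\gamma\sigma+\sqrt n\,\zeta,\qquad\ex X^2\lesssim\Delta^2+\nu^2.\label{eq:X}
\end{gather}
\end{lemma}

\begin{proof}
Let $p$ attain the minimum that defines $\Delta$. Then
\begin{equation}\label{eq:crude}
\norm{\bar a_t}\le\Delta/n+\gamma L(\norm{z_t-z_0}+\Delta).
\end{equation}
We first argue on a sample path that satisfies the bound on $\osc([0,n])$. The estimate for $V$ is then \eqref{eq:var} with $S'=S_0$.

To bound $Q$, cut $[0,n]$ into blocks of length $b=\lfloor1/(2\gamma L)\rfloor$ and a shorter remainder. For two steps $t,l$ of a full block $I$, \eqref{eq:compare} gives $\norm{\bar a_t-\bar a_l}\le\norm{\osc(I)}/b$. Also, $\norm{\sum_{l\in I}\bar a_l}\le\norm{\osc(I)}+b\gamma\sigma$. Hence $\norm{\bar a_t}\le2\norm{\osc(I)}/b+\gamma\sigma$, and the full blocks contribute at most $C(\gamma LV^2+\nu^2)$ to $Q$. By \eqref{eq:crude}, the remainder contributes at most $C(\Delta^2/n+\gamma L(X^2+\Delta^2)+\nu^2)$. This proves \eqref{eq:VQ}.

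By monotonicity, $\ip{\bar a_l}{z_l-p}\le\gamma\norm{G(p)}\norm{z_l-p}\le\Delta(X+\Delta)/n$. Moreover, $\norm{\sum_{l<t}\bar a_l}\le\sqrt2X+M_1$. Writing $z_l-z_0=(z_l-p)+(p-z_0)$, we get, for every $t\le n$,
\[
\sum\nolimits_{l<t}\ip{a_l}{z_l-z_0}\le\Delta(X+\Delta)+\Delta(\sqrt2X+M_1)+M_2 .
\]
Summing \eqref{eq:static} with $S'=S_0$ gives $X^2\lesssim\Delta X+\Delta^2+M_1^2+M_2+Q$. For small $c$, \eqref{eq:VQ} lets us absorb the terms in $X$, so
\begin{equation}\label{eq:Xpath}
X^2\lesssim\Delta^2+M_1^2+M_2+\nu^2 .
\end{equation}
Since $M_1\le n\gamma\sigma$ and $M_2\le n\gamma\sigma X$, the first bound in \eqref{eq:X} follows.

We now prove the bound on the oscillation by induction. Suppose it holds on $[0,t]$, where $t<n$. Apply the argument above with horizon $t$, noting that $\Psi_{\gamma t}(z_0)\le\Delta$; for $t=0$ there is nothing to apply. It shows that $\norm{y_l-y_0}$ and $\norm{z_l-z_0}$ are at most $Cc\,2^K$ for all $l\le t$. By \eqref{eq:crude}, $\norm{a_t}$ obeys a bound of the same form. For small $c$, the oscillation bound therefore holds on $[0,t+1]$.

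Thus \eqref{eq:Xpath} holds surely and $X$ is bounded. Taking expectations and using \eqref{eq:doob} gives the second bound in \eqref{eq:X}.
\end{proof}

The next lemma is the source of the acceleration. Up to error terms, it divides the scale $h$ by a large factor $B$ while increasing $\Psi_h/h$ only by the factor $P=C_0\sqrt NK^2$.

\begin{lemma}[Change of scale]\label{lem:scale}
Assume \eqref{eq:hyp}. Let $\tau<n\le2^K$ be powers of two, and put $B=n/\tau$.
\begin{enumerate}
\item[(a)] If $\sigma=0$, then $\Psi_{\gamma\tau}(z_n)\le P\,(\Delta/B+\sqrt Q+\sqrt n\,\zeta)$.
\item[(b)] If $\gamma LK\le B^{-2}$ and $n\ge B^2$, then $\bigl(\ex\,\Psi_{\gamma\tau}(z_n)^2\bigr)^{1/2}\le P\,(\Delta/B+B^2\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Collect the error terms in $R=Q+M_1^2+M_2+BXM_1+\nu^2$. We show that, on every sample path,
\begin{equation}\label{eq:main}
\Psi_{\gamma\tau}(z_n)\lesssim\sqrt{NK}\,\bigl(KV/B+\sqrt R\bigr).
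\end{equation}
Below, $h$ ranges over the powers of two in $[\tau,n/2]$, of which there are at most $K$. For $t\ge h$, let $\bar E_h(t)=\frac1h\sum_{l=1}^hE(t,t-l)$.

\smallskip\noindent\emph{Step 1: comparison with time shifts.}
We claim that, for $h\le t_1\le n$,
\begin{equation}\label{eq:shift}
\bar E_h(n)+\frac2h\sum_{t=t_1}^{n-1}\sum_{l=1}^h\bigl[\Phi(t,t-l)+\Phi(t-l,t)\bigr]\le\bar E_h(t_1)+CR.
\end{equation}
Apply \eqref{eq:lag} with $t'=t-l$, average over $l$ and sum over $t$. The squared steps contribute at most $12Q$, and $\ip{\bar a_t-\bar a_{t'}}{z_t-z_{t'}}\le0$ by monotonicity.

For the noise, put $\tilde z=z-z_0$ and expand $\ip{\eta_t-\eta_{t-l}}{\tilde z_t-\tilde z_{t-l}}$ into four products. For fixed $l$, each product with equal indices has a sum over $t$ of size at most $2M_2$. In each of the other two products, fix the index of $\tilde z$. The index of $\eta$ then runs over an interval, so the double sum has size at most $2nXM_1$. The noise thus contributes at most $8M_2+8(n/h)XM_1$, which proves \eqref{eq:shift}.

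\smallskip\noindent\emph{Step 2: reversals are small at every scale.}
Cut $[0,n/2]$ into blocks of length $h$. One of them has $\norm{\osc}^2\le2V^2h/n$. By \eqref{eq:compare}, its right endpoint $t_1$ satisfies $\bar E_h(t_1)\le8V^2h/n$.

Let $\mathcal I_h$ be the partition of $[n/2,n]$ into blocks of length $h$. For $I\in\mathcal I_h$, average \eqref{eq:rev} over the states $S'=S_{t'}$ with $t'\in I$. This gives
\[
\norm{\rev(I)}^2\lesssim\frac Kh\sum\nolimits_{t,t'\in I}\Phi(t,t')+\zeta^2 .
\]
As $I$ varies, the terms with $t\ne t'$ are distinct terms of the double sum in \eqref{eq:shift}. The terms with $t=t'$ add up to at most $Q$. Hence $\sum_{I\in\mathcal I_h}\norm{\rev(I)}^2\lesssim K(V^2h/n+R)$. By Cauchy--Schwarz,
\[
\sum\nolimits_{I\in\mathcal I_h}\norm{\rev(I)}\lesssim\sqrt K\,\bigl(V+\sqrt{nR/h}\bigr).
\]
Summing over $h$, we obtain
\begin{equation}\label{eq:revsum}
\sum\nolimits_h\sum\nolimits_{I\in\mathcal I_h}\norm{\rev(I)}\lesssim\sqrt K\,\bigl(KV+\sqrt{BR}\bigr).
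\end{equation}

\smallskip\noindent\emph{Step 3: the path is short.}
Define the norm $\norm u_*=\sum_i\norm{u_i}_1/(c_0\sqrt{2d_i})$ on $\R^{2d}$. It satisfies $\norm u_*\le\sqrt N\norm u/c_0$ for all $u$. By \eqref{eq:kashin}, it also satisfies $\norm u_*\ge\norm u$ on the range of $W^\top$, which contains every increment of $y$.

If $I'$ and $I''$ are the two halves of $I$, then, coordinatewise,
\[
|\inc(I')|+|\inc(I'')|\le|\inc(I)|+2\rev(I).
\]
Indeed, when the two increments have opposite signs, the smaller of them is at most $\rev(I)$ in size. Iterating from $h=n/2$ down to $h=\tau$ gives
\[
\sum_{I\in\mathcal I_\tau}\norm{\inc(I)}\le\norm{\inc([n/2,n])}_*+2\sum_{h>\tau}\sum_{I\in\mathcal I_h}\norm{\rev(I)}_* .
\]
With \eqref{eq:osc} and \eqref{eq:revsum}, this yields $\sum_{I\in\mathcal I_\tau}\norm{\osc(I)}\lesssim\sqrt{NK}(KV+\sqrt{BR})$.

The partition $\mathcal I_\tau$ has $B/2$ blocks. Choose the one with the least $\norm{\osc(I)}$, and apply \eqref{eq:shift} with $h=\tau$ from its right endpoint. By \eqref{eq:compare},
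\begin{equation}\label{eq:end}
\bar E_\tau(n)^{1/2}\lesssim\sqrt{NK}\,\bigl(KV/B+\sqrt R\bigr).
\end{equation}

\smallskip\noindent\emph{Step 4: a slow path is near an approximate equilibrium.}
The map $p\mapsto p+\gamma\tau G(p)$ is Lipschitz and strongly monotone, hence onto. Choose $p$ with $p+\gamma\tau G(p)=z_n$ and put $e=p-z_n$. Then $\Psi_{\gamma\tau}(z_n)\le2\norm e$.

Write $\bar E=\bar E_\tau(n)$, and pick an integer $l\in[\tau/2,\tau]$ with $E(n,n-l)\le2\bar E$. Monotonicity gives $\ip{\bar a_t-e/\tau}{z_t-z_n-e}\le0$. Summing over $n-l\le t<n$, we get
\[
\tfrac12\norm e^2\le-\sum\nolimits_t\ip{\bar a_t}{z_t-z_n}+\norm e\Bigl(\bigl\lVert\textstyle\sum_t\bar a_t\bigr\rVert+\frac1\tau\sum_t\norm{z_t-z_n}\Bigr).
\]
By \eqref{eq:compare}, the bracket is at most $3\bar E^{1/2}+2M_1$. Summing \eqref{eq:static} with $S'=S_n$ gives $-\sum_t\ip{a_t}{z_t-z_n}\le\bar E+\frac52Q$. Also, $\sum_t\ip{\eta_t}{z_t-z_n}\le2M_2+2M_1X$. Therefore $\norm e^2\lesssim\bar E+R$, and \eqref{eq:end} proves \eqref{eq:main}.

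\smallskip\noindent\emph{Step 5: conclusion.}
If $\sigma=0$, then $R=Q+n\zeta^2$, and Lemma~\ref{lem:stable} gives $V\lesssim\sqrt K(\Delta+\sqrt n\,\zeta)$. This proves (a) for large $C_0$.

Under the hypotheses of (b), Lemma~\ref{lem:stable} and \eqref{eq:doob} give $\ex V^2\lesssim K(\Delta^2+\nu^2)$ and
\[
\ex R\lesssim\Delta^2/B^2+B(\Delta+\nu)\nu\lesssim\Delta^2/B^2+B^4\nu^2 .
\]
Taking $L^2$ norms in \eqref{eq:main} proves (b).
\end{proof}

\section{Proofs of Theorems \ref{thm:as}, \ref{thm:det} and \ref{thm:stoch}}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $p$ be a zero of $G$. Obtain $S'$ from $S_0$ by adding $2(p-z_0)$ to $y_0$, so that $S'$ has output $p$. Put $H_t=E(S_t,S')\ge\norm{z_t-p}^2$. By \eqref{eq:static}, monotonicity and the growth condition, there is a constant $A'$ with
\[
\ex[H_{t+1}\mid\mathcal F_t]\le(1+A'\gamma_t^2)H_t+A'\gamma_t^2-2\,\ex[\Phi_t(S')\mid\mathcal F_t].
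\]
Since $\sum_t\gamma_t^2<\infty$, taking expectations shows that $\ex H_t$ is bounded and that $\sum_t\ex\Phi_t(S')<\infty$. The Robbins--Siegmund theorem \cite{RS71} states that a nonnegative adapted sequence obeying such a recursion converges almost surely. Hence, almost surely, $y_t$ and $z_t$ are bounded and $\sum_t\Phi_t(S')<\infty$.

Suppose that some coordinate of $y_t$ does not converge. It then crosses an interval of length $m>0$ infinitely often in both directions. Take a fold of radius at most $m/4$. By Lemma~\ref{lem:fold}(c), its total positive slip and its total negative slip are both infinite. Its weight is positive, so $\sum_t\Phi_t(S')=\infty$, a contradiction. Thus $y_t$ converges, and by \eqref{eq:compare}, $z_t$ converges to some $z_\infty$.

The martingale $\sum_t\gamma_t\xi_t$ has almost surely summable conditional variances, so it converges. By \eqref{eq:dyn}, $\sum_t\gamma_tG(z_t)$ converges as well. As $G$ is continuous and $\sum_t\gamma_t=\infty$, this forces $G(z_\infty)=0$.
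\end{proof}

In the remaining proofs, let $\Omega=2^{K/5}$. Assumption~\ref{asm:range} gives $\zeta\le\Omega^{-4}\le D/T^3$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $n_0$ be the least power of two with $n_0\ge(5P)^8$. For large $C$, the bound on the step gives $\gamma Ln_0\le1$ and $\gamma LK\le c$. Lemma~\ref{lem:stable} on $[0,T]$ yields $\dist(x_t,\sols)\lesssim D$ for $t\le T$. Consequently, \eqref{eq:hyp} holds on every subinterval of $[0,T]$.

Put $u_t=\gamma t\norm{g(x_t)}$. If $t<4n_0$, then $u_t\lesssim\gamma n_0LD\le D$. Now let $4n_0\le t\le T$, and let $\bar n$ be the power of two in $(t/8,t/4]$. Define scales by
\[
\log_2n_{j+1}=\min\bigl\{\lfloor\tfrac32\log_2n_j\rfloor,\ \log_2\bar n\bigr\},
\]
and stop at the first index $J$ with $n_J=\bar n$. For $j<J$ we have
\[
\log n_j\ge(4/3)^j\log n_0\ge\tfrac12(j+1)\log n_0 .
\]
Therefore $J\lesssim\log\log(16t)$, and $n_j^{1/4}\ge(5P)^{j+1}$ for $j<J$.

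Let $t_0=t$ and $t_{j+1}=t_j-n_{j+1}$. The scales are distinct powers of two, so $t_J\ge t/2$. Set $Y_j=\Psi_{\gamma n_j}(z_{t_j})/(\gamma n_j)$ and $A=\max_{t/2\le l\le t}\norm{g(x_l)}$. Apply Lemma~\ref{lem:scale}(a) on $[t_{j+1},t_j]$ with $\tau=n_j$. There $Q\le n_{j+1}\gamma^2A^2$ and $\sqrt{n_{j+1}}/n_j\le n_j^{-1/4}$, so
\[
Y_j\le P\bigl(Y_{j+1}+n_j^{-1/4}(A+\zeta/\gamma)\bigr).
\]
By \eqref{eq:merit}, $\norm{g(x_t)}\le Y_0$ and $Y_J\lesssim D/(\gamma t)$. Since $\sum_{j<J}P^{j+1}n_j^{-1/4}\le1/4$, unrolling the recursion gives
\[
\norm{g(x_t)}\le\frac{CP^JD}{\gamma t}+\frac14\Bigl(A+\frac\zeta\gamma\Bigr).
\]
Multiply by $\gamma t$, and use $t\zeta\le D$ and $\gamma tA\le2\max_{l\le t}u_l$. For all $1\le t\le T$ we obtain
\[
u_t\le P^{C\log\log(16t)}D+\tfrac12\max\nolimits_{l\le t}u_l .
\]
The first term is nondecreasing in $t$, so $\max_{l\le t}u_l\le2P^{C\log\log(16t)}D$. This is the claim, after enlarging $C$.
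\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
We have $\log\log(16t_*)\le(2+\log(C'+2))\log\log(\kappa NK)$. For large $C'$, this gives $(NK)^{C\log\log(16t_*)}\le t_*/(2\kappa)$.

Let $D_j=\max\{2^{-j}D,1/\Omega\}$, and suppose that $\dist(x_{jt_*},\sols)\le D_j$. Apply Theorem~\ref{thm:det} from time $jt_*$, with horizon $t_*$ and with $D_j$ in place of $D$. The distance stays below $CD_j$ during the next $t_*$ steps. At their end $\norm g\le\mu D_j/2$, so the distance is at most $D_j/2\le D_{j+1}$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The choice of parameters gives
\[
J\le K\le P\le B,\qquad P^J\le B^2\le n,\qquad B^{J-1}\le n\le B^J .
\]
Write $\gamma^{(j)}=B^{-3-j}/L$ for the step of stage $j$. It satisfies $\gamma^{(j)}LK\le B^{-2}\le c$.

We first check the second condition of \eqref{eq:hyp} at the start of each stage. Its left side is at most $U_j=\dist(x_{jn},\sols)+n\sigma/L+1$, and $U_0\le3\Omega^2$. As long as the condition holds, \eqref{eq:X} gives $U_{j+1}\le CU_j\le PU_j$. By induction, $U_j\le3P^J\Omega^2\le3\Omega^3\le c\,2^K$ surely, for all $j\le J$.

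Let $h_j=\gamma^{(j)}n$ and $Y_j=(\ex\,\Psi_{h_j}(z_{jn})^2)^{1/2}/h_j$. Apply Lemma~\ref{lem:scale}(b) to stage $j$, conditionally on its initial state, with $\tau=n/B$. Since $h_{j+1}=h_j/B$, Minkowski's inequality gives
\[
Y_{j+1}\le P\Bigl(Y_j+\frac{B^3\sigma}{\sqrt n}+\frac{B^3\zeta}{\gamma^{(j)}\sqrt n}\Bigr).
\]
For $j<J$ we have $\zeta/(\gamma^{(j)}\sqrt n)\le\zeta Ln^2\le LD/n$. By \eqref{eq:merit}, $Y_0\le B^3LD/n$. Hence
\[
Y_J\le3P^JB^3\Bigl(\frac{LD}n+\frac\sigma{\sqrt n}\Bigr)\le3B^6\Bigl(\frac{LD}T+\frac\sigma{\sqrt T}\Bigr).
\]
Finally, $h_J\le1/L$, so \eqref{eq:merit} gives $(\ex\norm{g(x_T)}^2)^{1/2}\le Y_J$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS20} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem{AA20} S.~Adly and H.~Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. \emph{SIAM J. Optim.}, 30, 2020.
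\bibitem{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{AW20} E.~Amid and M.~K. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem{ACH18} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. \emph{ICML}, 2018.
\bibitem{BKPPV26} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
\bibitem{BS96} M.~Brokate and J.~Sprekels. \emph{Hysteresis and Phase Transitions}. Springer, 1996.
\bibitem{CZ23} Y.~Cai and W.~Zheng. Doubly optimal no-regret learning in monotone games. \emph{ICML}, 2023.
\bibitem{CL24} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.}, 25, 2024.
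\bibitem{Dia20} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. \emph{COLT}, 2020.
\bibitem{DOr25} R.~D'Orazio, D.~Vucetic, Z.~Liu, J.~L. Kim, I.~Mitliagkas, and G.~Gidel. Solving hidden monotone variational inequalities with surrogate losses. \emph{ICLR}, 2025.
\bibitem{GPD20} N.~Golowich, S.~Pattathil, and C.~Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. \emph{NeurIPS}, 2020.
\bibitem{GPDO20} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. \emph{COLT}, 2020.
\bibitem{Kas77} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
\bibitem{LWLA22} Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. \emph{NeurIPS}, 2022.
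\bibitem{MPP18} P.~Mertikopoulos, C.~Papadimitriou, and G.~Piliouras. Cycles in adversarial regularized learning. \emph{SODA}, 2018.
\bibitem{MSGP22} A.~Mladenovic, I.~Sakos, G.~Gidel, and G.~Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. \emph{ICLR}, 2022.
\bibitem{RS71} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{SVMP23} I.~Sakos, E.~V. Vlatakis-Gkaragkounis, P.~Mertikopoulos, and G.~Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. \emph{NeurIPS}, 2023. arXiv:2312.16609.
\bibitem{SA25} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem{VFP19} E.~V. Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras. Poincar\'e recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. \emph{NeurIPS}, 2019.
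\bibitem{VFP21} E.~V. Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. \emph{NeurIPS}, 2021.
\bibitem{YR21} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
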